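# Noisy Submodular Maximization over Matroids: The Exact Price of Querying Only Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wang, Yang and Zhou gave a constant-factor approximation for monotone submodular maximization over a matroid under persistent multiplicative noise. At small rank, their algorithm evaluates sets that violate the constraint. We show that this is unavoidable, and we determine the best ratio both with and without such queries.

Our results concern a known generalized gamma noise distribution (for example, exponential or half-normal), matroids of rank $r\to\infty$ on $n$ elements with $n/r\to\infty$, and guarantees that hold with probability $1-o(1)$. Let $L\ge1$ be the factor by which the noise must be scaled to have Kullback–Leibler divergence $\ln n/2^{r-1}$ from the unscaled noise. Up to a factor $1\pm o(1)$, the best ratio with polynomially many queries is
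$$\min\Big\{1-\frac1e,\ \frac{1}{L+1/2}\Big\}$$
if only feasible sets may be queried, and
$$\min\Big\{1-\frac1e,\ \max\Big\{\frac12,\ \frac{3}{2L+2}\Big\}\Big\}$$
otherwise. In particular, feasible queries give a constant approximation if and only if $r\ge\log_2\ln n-O(1)$.

## 1 Introduction

A planner installs one sensor in each district and measures the coverage. A retailer displays one product from each category and records the sales. Such tasks are often modelled as maximizing a monotone submodular function $f$ over a matroid. The measurements are inexact, and they can only be taken on configurations that obey the constraint.

The second restriction is harmless by itself. The local search of Filmus and Ward [3] evaluates only independent sets, and it attains the optimal ratio $1-1/e$ [7].

For the first restriction, Hassidim and Singer [4] introduced the oracle $\tilde f(S)=\xi_Sf(S)$, whose multipliers are i.i.d. and stay fixed when a query is repeated. Huang, Wang, Yang and Zhou [6] adapted local search to this oracle. They obtained the ratio $(1-1/e)/2-O(\varepsilon)$ for matroids of rank $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ on large ground sets. Their work suggests two questions.

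- Their algorithms for cardinality constraints and for large rank query only feasible sets. Their algorithm for small rank averages $\tilde f(S+x)$ over all elements $x$, including those that make $S+x$ dependent. Can the dependent queries be removed?
- What is the best ratio for general matroids? This is the first open question in the conclusions of [6].

We answer both for generalized gamma noise and growing rank.

### 1.1 Our contributions

Our noise family has two parameters, $\gamma\ge1$ and $\kappa>0$ (Definition 2.1). It includes all densities proportional to $\exp(-cx^\gamma)$ on $(0,\infty)$, which belong to the class studied in [4, 6]. Define $L=L(n,r)\ge1$ by
$$\Psi(L)=\frac{\ln n}{2^{r-1}},\qquad\text{where }\ \Psi(u)=\kappa\,(u^\gamma-1-\gamma\ln u).$$
Set
$$\rho_{\rm feas}=\min\Big\{1-\frac1e,\frac1{L+1/2}\Big\},\qquad \rho_{\rm all}=\min\Big\{1-\frac1e,\max\Big\{\frac12,\frac3{2L+2}\Big\}\Big\}.$$

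**Theorem 1.1 (Informal, see Theorems 4.1, 4.2 and 5.1).** *Fix a known generalized gamma noise distribution, and let $r\to\infty$ and $n/r\to\infty$. With polynomially many feasible queries, the best ratio achievable with probability $1-o(1)$ over all matroids of rank $r$ on $n$ elements is $(1\pm o(1))\rho_{\rm feas}$.*

When $2^r=o(\ln n)$, this ratio is asymptotic to $(\kappa2^{r-1}/\ln n)^{1/\gamma}$, which tends to zero. In this range the lower bound holds even if every feasible set is queried. So the constant ratio of [6] requires dependent queries.

**Theorem 1.2 (Informal, see Theorems 4.1, 4.2 and 5.1).** *Under the same assumptions, the best ratio with polynomially many unrestricted queries is $(1\pm o(1))\rho_{\rm all}$.*

For exponential noise, write $r=\log_2\ln n+c$. The two theorems then give the following values.

| | Feasible queries | Unrestricted queries |
|---|---|---|
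| Ratio at low rank | $\sim2^{c-1}$ as $c\to-\infty$ | $1/2$ up to $c\approx2.70$ |
| Ratio reaches $1-1/e$ at | $c\approx9.29$ | $c\approx5.16$ |

The lower bound hides a valuable element in a large parallel class. This element lies in only $2^{r-1}$ feasible sets, so the noise can conceal a factor $L$ in their values. Almost all of these sets contain about half of a base. The value added by the other half can therefore be concealed too, which accounts for the extra $1/2$.

The main work is to show that no matroid is worse. We split the ground set into blocks in general position and a small remainder. An element of an optimal base is *flexible* if some block element can replace it.

- With three flexible elements, local search attains $1-1/e$.
- With one, a direct estimate matches the lower bound.
- With two, a union bound over all $n^2$ pairs loses too much. We show that either the optimal pair lies on a shortlist of $O(n^{3/2})$ pairs, or the elements that pushed it off the list give a good solution themselves.

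### 1.2 Related work

For matroids, the strongest earlier guarantee we know is due to Bhawalkar, Cai, Feng, Liaw and Lin [1]. They obtain $1-1/e-O(\varepsilon)$ at rank $\Omega(\varepsilon^{-1}\log^2(n/\varepsilon))$, for all sub-exponential noise. An earlier matroid algorithm [5] is shown in [6, Appendix A] to miss its stated guarantee.

For a cardinality constraint $k$, Hassidim and Singer [4] rule out ratios above $(2k-1)/(2k)+o(1)$, and they achieve $k/(k+1)$ in expectation for constant $k$. A recent preprint [11] studies feasible queries over continuous domains. We know of no earlier lower bound that separates the two query models under persistent noise.

We borrow several ideas.

- The hard matroid is the one in [6, Appendix A], whose authors observe that it behaves like a rank-one problem. Hiding a single element goes back to [4].
- Averaging over an added element, over subsets of a fixed set, or over a deleted element comes from [4, 6].
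- Contracting a random part of a base comes from [1].
- Guessing a few elements to pay for a discarded one is the partial enumeration technique of [9].

## 2 The model

Let $\mathcal M$ be a matroid of rank $r$ on a ground set $N$ of size $n$, given by an independence oracle. Its closure operator is $\mathrm{cl}$. We assume there are no loops, since deleting them only decreases $L$. The function $f:2^N\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\varnothing)=0$. We fix an optimal base $O$ and put $\mathrm{OPT}=f(O)$.

**Definition 2.1 (Generalized gamma noise).** Fix $\gamma\ge1$ and $\kappa>0$. Let $\xi>0$ be the random variable of mean $1$ for which $\zeta=\xi^\gamma/\mathbb E[\xi^\gamma]$ is gamma distributed with shape $\kappa$ and mean $1$. The oracle returns $\tilde f(S)=\xi_Sf(S)$, where the $\xi_S$ are independent copies of $\xi$, each drawn once.

Exponential noise has $\gamma=\kappa=1$. Half-normal noise has $\gamma=2$ and $\kappa=1/2$.

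**Definition 2.2 (Query models).** An algorithm with *feasible queries* may evaluate $\tilde f$ only on independent sets. An algorithm with *unrestricted queries* may evaluate it anywhere. Both know $\gamma$ and $\kappa$, and both must output an independent set.

Unless stated otherwise, asymptotic notation refers to $r\to\infty$ and is uniform in $n\ge r$, $\mathcal M$ and $f$. We write $a\lesssim b$ for $a\le b+o(1)\cdot\mathrm{OPT}$.

**Lemma 2.3 (Properties of the noise).** *Let $\xi_i$ and $\zeta_i$, for $i\le t$, be independent copies of $\xi$ and $\zeta$.*

1. *For $u\ge1$, we have $\mathbb P[\frac1t\sum_i\zeta_i>u^\gamma]\le e^{-t\Psi(u)}$.*
2. *For $a_i\in[0,U]$ and $0<\delta\le1$, we have $\mathbb P[|\frac1t\sum_ia_i(\xi_i-1)|>\delta U]\le2e^{-\Omega(\delta^2t)}$.*
3. *$\Psi$ is convex and increasing on $[1,\infty)$, with $\Psi(1)=0$. For $1\le u\le3/2$, we have $\Psi(2u-1)\ge3\Psi(u)$.*

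*Proof.* Part 1 is the Chernoff bound for gamma variables. Part 2 is Bernstein's inequality [10], as $\xi$ is sub-exponential when $\gamma\ge1$.

For part 3, both $u^\gamma$ and $-\ln u$ are convex, and $\Psi'(u)=\kappa\gamma(u^\gamma-1)/u$. Convexity also gives $(2u-1)^\gamma-1\ge2(u^\gamma-1)$. Hence, for $1\le u\le3/2$,
$$2\Psi'(2u-1)\ge\frac{4u}{2u-1}\Psi'(u)\ge3\Psi'(u).$$
Integrate from $1$. ∎

**Fact 2.4 (Brualdi [2]).** *For bases $S$ and $B$ of a matroid, there is a bijection $\pi:B\to S$ that fixes $S\cap B$ pointwise and makes $S-\pi(b)+b$ a base for every $b\in B$.*

For disjoint sets $K$ and $J$, we use the surrogate of [4, 6]:
$$h_K(J)=2^{-|K|}\sum_{T\subseteq K}f(T\cup J).$$
It is monotone and submodular in $J$, and $f(J)\le h_K(J)\le f(K\cup J)$. Moreover,
$$h_K(\varnothing)\ge\tfrac12f(K),\qquad f(K\cup J)\le h_K(J)+f(K)-h_K(\varnothing).\tag{1}$$
The first inequality follows by pairing $T$ with $K\setminus T$. The second is the average of $f(K\cup J)-f(T\cup J)\le f(K)-f(T)$.

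## 3 Local search with estimates on independent sets

We need an additive version of the noisy local search in [6, Section 3].

**Lemma 3.1 (Local search).** *Let $\mathcal M'$ be a matroid of rank $r'\le r$ on at most $n$ elements. Let $g$ be monotone and submodular, with $0\le g\le U$ on independent sets. Suppose an oracle gives $g$ within $O(U/r^3)$ on every independent set. Then a polynomial-time algorithm, which calls the oracle only on independent sets, returns a base $S$ such that with probability $1-o(1)$,*
$$g(S)\ge(1-1/e)\,g(B)+g(\varnothing)/e-O(U/r)\qquad\text{for every base }B.$$

*Proof.* For a base $S$, let
$$\varphi(S)=\sum_{\varnothing\ne T\subseteq S}w_{|T|}\,g(T),\qquad w_t=\int_0^1\frac{e^p}{e-1}\,p^{t-1}(1-p)^{r'-t}\,dp.$$
The total weight is the same for all bases. It is at most $r$, because $(1-(1-p)^{r'})/p\le r$.

The inequality of Filmus and Ward [3], also quoted in [6, Section 3], applies to $g-g(\varnothing)$. For $\pi$ as in Fact 2.4, it states that
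$$\sum_{b\in B}\big(\varphi(S-\pi(b)+b)-\varphi(S)\big)\ge g(B)-g(\varnothing)-\frac e{e-1}\big(g(S)-g(\varnothing)\big).\tag{2}$$

Estimate $\varphi(S)$ from $\lceil r^7\ln n\rceil$ subsets of $S$, sampled in proportion to their weights. By Hoeffding's inequality, the error is at most some $\beta=O(U/r^2)$, except with probability $n^{-\Omega(r)}$.

Start at any base and perform $r^3$ steps. In each step, estimate $\varphi$ at the current base and at all bases one swap away. Move to the one with the largest estimate, possibly staying in place, and record the estimated gain. Return the base from which the smallest gain was recorded.

With probability $1-o(1)$, all estimates are accurate. The true gains sum to at most $rU$, so the smallest recorded gain is at most $U/r^2+2\beta$. Every swap from the returned base therefore has true gain at most $U/r^2+4\beta$. The left side of (2) is then $O(U/r)$. ∎

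## 4 Our lower bounds

### 4.1 Lower bounds for any number of queries

**Theorem 4.1.** *Fix $\varepsilon\in(0,0.05)$ and suppose $L\ge1.08$. There is a partition matroid of rank $r$ on $n$ elements on which the following hold, regardless of the number of queries.*

1. *For every algorithm with feasible queries, there is an $f$ on which, with probability $1-o(1)$, its ratio is at most $\frac1{1-\varepsilon}\cdot\frac1{L+1/2}$.*
2. *For every algorithm with unrestricted queries, there is an $f$ on which, with probability $1-o(1)$, its ratio is at most $\frac1{1-\varepsilon}\max\{\frac12,\frac3{2L+2}\}$.*

If $L<1.08$, then $\rho_{\rm feas}=\rho_{\rm all}=1-1/e$, and Theorem 4.2 gives the bound we need.

#### 4.1.1 Instances for Theorem 4.1

Write $N=K\cup P$ with $|K|=r-1$. A set is independent if it contains at most one element of $P$. Since $L\ge1.08$, we have $2^r=O(\ln n)$, so $|P|\ge n/2$ for large $r$.

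Choose $p^*\in P$ uniformly at random, and write $y=|S\cap K|/(r-1)$. For parameters $\ell\ge1$ and $s\in[0,1]$, define $f$ on independent sets by
$$f(S)=\begin{cases}f_0(y)=sy&\text{if }S\cap P=\varnothing,\\ f_1(y)=1-s/2+s\min\{y,1/2\}&\text{if }S\cap P=\{p\},\ p\ne p^*,\\ f_*(y)=\ell-s/2+sy&\text{if }S\cap P=\{p^*\}.\end{cases}$$
Then $\mathrm{OPT}=\ell+s/2$, and every independent set without $p^*$ has value at most $1$. We extend $f$ to all sets in two ways.

**Feasible queries.** Take $\ell=(1-\varepsilon)L$ and $s=1$. Set
$$f(S)=\min\big\{1,\ y+\tfrac12|S\cap(P-p^*)|\big\}+(\ell-\tfrac12)\,\mathbf 1[p^*\in S].$$
This is a budget-additive function plus a nonnegative modular one, so it is monotone and submodular. Here $\mathrm{OPT}\ge(1-\varepsilon)(L+1/2)$.

**Unrestricted queries.** Take $\ell=(1-\varepsilon)\min\{L,2\}$ and $s=2(2-\ell)/3$. Whenever $|S\cap P|\ge2$, set
$$f(S)=f_2(y)=\ell+s\min\{y,1/2\}.$$
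Here $\mathrm{OPT}=(2\ell+2)/3\ge(1-\varepsilon)\min\{2,(2L+2)/3\}$.

The four profiles are nondecreasing and satisfy $f_0\le f_1\le f_*\le f_2$. So $f$ is monotone. For submodularity, we check $f(S+a)+f(S+b)\ge f(S)+f(S+a+b)$ for distinct $a,b\notin S$.

- If $a,b\in K$, it holds because each profile is concave.
- Suppose $a\in K$ and $b\in P$. The profiles $f_0$ and $f_*$ have equal increments. So do $f_1$ and $f_2$, and their increments are no larger. Adding $b$ therefore never raises the marginal value of $a$.
- If $a,b\in P$ and $S\cap P\ne\varnothing$, three of the four terms equal $f_2(y)$, and monotonicity suffices.
- If $a,b\in P$ and $S\cap P=\varnothing$, use $2f_1-f_0-f_2\ge2-\ell-3s/2=0$ and $f_1+f_*-f_0-f_2=1-s\ge0$.

#### 4.1.2 Proof of Theorem 4.1

It suffices to show that the output contains $p^*$ with probability $o(1)$. Give the algorithm the answers to all permitted queries.

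Let $\mathbb P_0$ be the law of these answers when $f_*$ is replaced by $f_1$. In both models, $\mathbb P_0$ does not depend on $p^*$. The true law differs from it only on the $2^{r-1}$ sets $T+p^*$ with $T\subseteq K$. On such a set, the answer is scaled by
$$u_T=f_*(y)/f_1(y)\in[1,3L].$$

The density of $\xi$ is proportional to $x^{\kappa\gamma-1}\exp(-\kappa x^\gamma/\mathbb E[\xi^\gamma])$. Under the true law, the log-likelihood ratio against $\mathbb P_0$ is therefore
$$\mathcal L=\sum_{T\subseteq K}\kappa\big((u_T^\gamma-1)\zeta_T-\gamma\ln u_T\big),$$
where the $\zeta_T$ are independent copies of $\zeta$. The term for $T$ has mean $\Psi(u_T)$ and variance $\kappa(u_T^\gamma-1)^2$.

All but an $o(1)$ fraction of the sets $T$ satisfy $|y-1/2|\le r^{-1/3}$. For these sets and large $r$, we have $u_T\le(1-\varepsilon/2)L$. Convexity then gives $\Psi(u_T)\le(1-\varepsilon/2)\Psi(L)$. Since $L\ge1.08$, both $\Psi(3L)$ and $L^\gamma$ are $O(\Psi(L))$. Thus
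$$\mathbb E[\mathcal L]\le(1-\varepsilon/2+o(1))\ln n,\qquad\operatorname{Var}\mathcal L=O(2^{-r}\ln^2n).$$
By Chebyshev's inequality, $\mathcal L\le(1-\varepsilon/4)\ln n$ with probability $1-o(1)$.

Under $\mathbb P_0$, the output is independent of $p^*$ and has at most one element of $P$. Changing measure gives
$$\mathbb P[p^*\text{ is in the output}]\le o(1)+\frac{n^{1-\varepsilon/4}}{|P|}=o(1).$$
Some fixed choice of $p^*$ satisfies the same bound. ∎

### 4.2 The lower bound for polynomially many queries

The next bound is essentially that of Nemhauser and Wolsey [7]. We include a proof for our range of parameters.

**Theorem 4.2.** *Fix $\varepsilon,C>0$, and let $r\to\infty$ and $n/r\to\infty$. For every algorithm that makes at most $n^C$ exact or noisy queries, there is an instance on the uniform matroid on which its ratio is at most $1-1/e+\varepsilon$ with probability $1-o(1)$.*

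*Proof.* An algorithm can simulate the noise, so we may assume the oracle is exact. Fix a small $\eta>0$ and choose a uniformly random $r$-set $O$. With $x=|S\setminus O|/r$ and $y=|S\cap O|/r$, let
$$f(S)=\min\Big\{1-\eta,\ 1-e^{-x-\min\{y,\eta\}}\big(1-\max\{y-\eta,0\}\big)\Big\}.$$
The partial derivatives of the second expression are nonnegative and nonincreasing in both variables. So $f$ is monotone and submodular. Also $f(O)=1-\eta$.

Put $b=1+\ln(1/\eta)$. Unless $|S|\le br$ and $y>\eta$, we have
$$f(S)=\min\{1-\eta,\ 1-e^{-|S|/r}\}.$$
A fixed set is such an exception with probability at most $2^{br}(r/n)^{\eta r}=n^{-\omega(1)}$.

Run the algorithm on the function in the last display. With probability $1-o(1)$, neither its queries nor its output are exceptions. It then behaves identically on $f$ and obtains value at most $1-1/e$. Taking $\eta$ small completes the proof. ∎

## 5 Our algorithms and main theorem for general matroids

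**Theorem 5.1.** *Fix a known generalized gamma noise distribution. There is an algorithm that makes $n^{O(1)}$ feasible queries and, on every matroid of rank $r$, achieves the ratio $(1-o(1))\rho_{\rm feas}$ with probability $1-o(1)$ as $r\to\infty$. With unrestricted queries, the same holds for $\rho_{\rm all}$.*

Throughout this section, let $\theta=r^{-3}$ and $m=\lceil r^8\ln n\rceil$. Lemma 2.3(2) has the following consequence.

**(E)** Take at least $m/2$ distinct sets, each of value at most $2\,\mathrm{OPT}$. The averages of $\tilde f$ and $f$ over them differ by at most $\theta\,\mathrm{OPT}$, except with probability $n^{-\Omega(r^2)}$.

Hence $n^{O(r)}$ such averages are simultaneously accurate with probability $1-o(1)$.

### 5.1 Matroids of rank $r>(\ln\ln n)^2$

Let $t=\lceil\log_2m\rceil=O(\sqrt r)$. Following [1], choose a uniformly random $t$-subset $H$ of a fixed base.

Reveal $H$ one element $b$ at a time. At each step, apply Fact 2.4 in the current contraction to what remains of $O$ and of the fixed base. Contract $b$ and delete $\pi(b)$ from $O$. The deleted element is uniform among those remaining. The final set $O'$ is thus a uniform $(r-t)$-subset of $O$, and it is a base of $\mathcal M/H$.

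Submodularity gives $\mathbb E[f(O')]\ge(1-t/r)\mathrm{OPT}$. By Markov's inequality, $f(O')\gtrsim\mathrm{OPT}$ with probability $1-o(1)$.

By (E), averaging $2^t\le2m$ feasible queries gives $h_H$ within $\theta\,\mathrm{OPT}$ on all independent sets of $\mathcal M/H$. Lemma 3.1 now finds a set $S$ with
$$f(S\cup H)\ge h_H(S)\gtrsim(1-1/e)\,h_H(O')\gtrsim(1-1/e)\,\mathrm{OPT}.$$
Returning $S\cup H$ proves Theorem 5.1 in this range.

### 5.2 Matroids of rank $r\le(\ln\ln n)^2$

#### 5.2.1 Useful notations and facts

Let $m_0=m\theta^{-r}$ and $W=m_0^{\,r}$. Then
$$\ln W=O(r\ln\ln n+r^2\ln r),\qquad\text{so}\qquad W\ln n=o(n^{1/r}).\tag{3}$$
Define $\lambda\ge1$ by $\Psi(\lambda)=(1+1/r)\Psi(L)$. By convexity, $L\le\lambda\le(1+1/r)L$. It is therefore enough to prove Theorem 5.1 with $\lambda$ in place of $L$.

**Lemma 5.2 (Blocks).** *In polynomial time, $N$ can be partitioned into a remainder $R$ with $|R|<m_0$ and blocks of size at least $m$, such that every block $X$ and every set $S$ satisfy*
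$$X\subseteq\mathrm{cl}(S)\qquad\text{or}\qquad|X\cap\mathrm{cl}(S)|\le\theta|X|.$$

*Proof.* While at least $m_0$ elements are unassigned, let $X$ consist of $m_0$ of them. If some $B\subseteq X$ with $|B|\le r$ satisfies $\theta|X|<|X\cap\mathrm{cl}(B)|<|X|$, replace $X$ by $X\cap\mathrm{cl}(B)$, and repeat. By (3), exhaustive search for $B$ takes polynomial time.

Each replacement lowers the rank of $X$. So the process stops with $|X|\ge\theta^rm_0=m$, and we declare $X$ a block. For any $S$, a maximal independent subset $B$ of $X\cap\mathrm{cl}(S)$ satisfies $X\cap\mathrm{cl}(B)=X\cap\mathrm{cl}(S)$. This gives the stated property. ∎

For a block $X$, let $\mathcal M_X$ consist of the independent sets $S$ with $X\not\subseteq\mathrm{cl}(S)$. This is a principal truncation of $\mathcal M$ [8].

**Lemma 5.3.** *$\mathcal M_X$ is a matroid of rank $r-1$.*

*Proof.* The family is closed under subsets and contains no base of $\mathcal M$. It contains $B-x$ whenever $B$ is a base and $x\in B\cap X$.

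Suppose augmentation fails for $S,T\in\mathcal M_X$ with $|S|<|T|$, and pick $x\in X\setminus\mathrm{cl}(S)$. Every $a\in T\setminus\mathrm{cl}(S)$ has $X\subseteq\mathrm{cl}(S+a)$, and hence $a\in\mathrm{cl}(S+x)$. So $T\subseteq\mathrm{cl}(S+x)$, and comparing ranks gives $\mathrm{cl}(T)=\mathrm{cl}(S+x)$. At least one such $a$ exists. Therefore $X\subseteq\mathrm{cl}(S+a)\subseteq\mathrm{cl}(T)$, a contradiction. ∎

Define
$$g_X(S)=\frac1{|X|}\sum_{x\in X}f(S+x).$$
This function is monotone and submodular. It is at least $f$, and it is at most $2\,\mathrm{OPT}$ on independent sets.

For $S\in\mathcal M_X$, restricting the average to $X\setminus\mathrm{cl}(S)$ changes it by at most $2\theta\,\mathrm{OPT}$. The restricted average involves only independent sets. By (E), with probability $1-o(1)$, feasible queries give every $g_X$ within $3\theta\,\mathrm{OPT}$ on all of $\mathcal M_X$.

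The next definition turns a good average into a good set.

**Definition 5.4 (Bundles).** A *bundle* is a pair $(S,Z)$, where $S$ is independent, $|S|=r-1$, $Z\subseteq N\setminus\mathrm{cl}(S)$ and $|Z|\ge m/2$. Its *value* $v$ is the average of $f(S+x)$ over $x\in Z$.

A bundle comes with a subset $S^\circ\subset S$ of size $r-2$. Unless specified, this is $S$ without its first element in a fixed order. For $x\in Z$, put
$$z(x)=\frac1{r-2}\sum_{a\in S^\circ}\tilde f(S-a+x).$$
The *leaders* are the $\lceil r^{-1/3}|Z|\rceil$ elements with the largest $z(x)$. The *score* is the smallest $z(x)$ of a leader. To *draw* from the bundle is to return $S+x$ for a uniformly random leader $x$.

**Lemma 5.5 (Scores of bundles).** *For a fixed bundle, the following hold except with probability $n^{-\Omega(r^2)}$ over the noise.*

1. *Its score $q$ satisfies $q\gtrsim v$.*
2. *With probability $1-o(1)$, a draw has value at least $(1-o(1))q$.*

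*Proof.* By submodularity, the mean of $z(x)$ lies between $(1-\frac1{r-2})f(S+x)$ and $f(S+x)$. Its variance is $O(f(S+x)^2/r)$. Call $x$ *misleading* if $|z(x)-f(S+x)|>r^{-1/4}f(S+x)$. By Chebyshev's inequality, this has probability $O(r^{-1/2})$.

Different elements $x$ use different multipliers. By Hoeffding's inequality, at most an $r^{-2/5}$ fraction of $Z$ is misleading, except with the stated probability. In that case only an $o(1)$ fraction of the leaders is misleading, which proves part 2.

All values $f(S+x)$ lie in $[0,\mathrm{OPT}]$. So at least an $r^{-1/4}$ fraction of them are at least $v-r^{-1/4}\mathrm{OPT}$. After we remove the misleading ones, these elements still outnumber the leaders. Hence $q\ge v-2r^{-1/4}\mathrm{OPT}$. ∎

A *core* is an independent set $K\subseteq R$ of size $r-1$ or $r-2$. There are at most $W$ cores. For $J$ disjoint from $K$ with $K\cup J$ independent, define
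$$Y_K(J)=\Bigg(\frac1{2^{|K|}\,\mathbb E[\xi^\gamma]}\sum_{T\subseteq K}\tilde f(T\cup J)^\gamma\Bigg)^{1/\gamma}.$$

**Lemma 5.6 (Bounds for $Y_K$).** *Fix $K$ and $J$. For $u\ge1$,*
$$\mathbb P\big[Y_K(J)>u\,f(K\cup J)\big]\le\exp\big(-2^{|K|}\Psi(u)\big).$$
*Moreover, $Y_K(J)\gtrsim h_K(J)$ with probability $1-o(1)$.*

*Proof.* The first claim follows from monotonicity and Lemma 2.3(1). By Jensen's inequality, $Y_K(J)^\gamma$ has mean at least $h_K(J)^\gamma$. Its variance is at most $\mathrm{OPT}^{2\gamma}/(\kappa2^{|K|})$. Chebyshev's inequality and the subadditivity of $t\mapsto t^{1/\gamma}$ give the second claim. ∎

Finally, let $K$ be a core of size $r-2$. Number the parallel classes of the non-loop elements of $\mathcal M/K$ with $\lceil\log_2n\rceil$ binary digits. Each digit defines a *split* $(N_1,N_2)$ of $N\setminus\mathrm{cl}(K)$. For all $a\in N_1$ and $b\in N_2$, the set $K+a+b$ is a base. Conversely, if $K+a+b$ is a base, then some split separates $a$ from $b$.

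#### 5.2.2 Algorithm for Theorem 5.1

**Algorithm 1** builds a list of bundles and bases, each with a score.

1. Compute the blocks and $R$.

2. *Local search.* For each block $X$ and each two-element set $G\in\mathcal M_X$, apply Lemma 3.1 to the matroid $\mathcal M_X/G$ and the function $T\mapsto g_X(T\cup G)$. Let $S$ be the union of $G$ and the result. List the bundle $(S,X\setminus\mathrm{cl}(S))$.

3. *Enumeration.* For each block $X$ and each base $S$ of $\mathcal M_X$ with $|S\setminus R|\le1$, list the bundle $(S,X\setminus\mathrm{cl}(S))$.

4. *Single elements.* For each core $K$ of size $r-1$ and each $a\notin\mathrm{cl}(K)$, list the base $K+a$ with score $Y_K(a)/\lambda$.

5. *Pairs, only if $\lambda\le3/2$.* For each core $K$ of size $r-2$ and each split $(N_1,N_2)$, do the following.
   - Let $Z_i$ consist of the $\lceil\sqrt n\rceil$ elements $a\in N_i$ with the largest $Y_K(a)$, or all of $N_i$ if it is smaller.
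   - For all $(a,b)\in(Z_1\times N_2)\cup(N_1\times Z_2)$, list the base $K+a+b$ with score $Y_K(\{a,b\})/(2\lambda-1)$.
   - For each $i$ with $|Z_i|=\lceil\sqrt n\rceil$ and each $a\in N_{3-i}$, list the bundle $(K+a,Z_i)$ with $S^\circ=K$.

6. *Dependent queries, only in the unrestricted model.* Let $\hat g_X(S)$ be the average of $\tilde f(S+x)$ over $x\in X\setminus S$. If $\lambda\le2$, let $\hat f(K)$ be the average of $\tilde f$ over the subsets of $K$ of size $|K|-3$. Otherwise let $\hat f(K)=0$. For each core $K$ and each base $B\supseteq K$, list $B$ with score
$$\hat f(K)+\sum_{a\in B\setminus K}\ \max_{\text{blocks }X}\big(\hat g_X(B)-\hat g_X(B-a)\big).$$

7. Take the entry with the largest score, and call that score $A$. If the entry is a base, return it. If it is a bundle, draw from it.

#### 5.2.3 Proof of Theorem 5.1

**Query complexity of Algorithm 1.** Step 2 makes at most $n^3$ calls to Lemma 3.1. Since $W$ and $2^r$ are $n^{o(1)}$, the other steps also make polynomially many queries. Only Step 6 queries dependent sets.

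**Value of the returned set.** We claim that, with probability $1-o(1)$, the output has value at least $(1-o(1))A$ if it comes from Steps 2–5, and value $\gtrsim A$ if it comes from Step 6.

There are $n^{O(r)}$ bundles of the form $(S,X\setminus\mathrm{cl}(S))$. Lemma 5.5 thus holds for all of them at once, which covers Steps 2 and 3.

In Step 4, Lemma 5.6 shows that a score exceeds the value of its base with probability at most $n^{-1-1/r}$. There are at most $Wn$ such entries. By (3), with probability $1-o(1)$ this never happens.

For Step 5, fix a core $K$ and a split. The sets $Z_i$ depend only on the multipliers of sets with exactly one element outside $K$. The scores use only sets with exactly two elements outside $K$. We may therefore condition on $Z_1$ and $Z_2$, after which Lemma 5.5 applies to the listed bundles. By Lemmas 5.6 and 2.3(3), the score of a listed base exceeds its value with probability at most
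$$\exp\big(-2^{r-2}\cdot3\Psi(\lambda)\big)=n^{-\frac32(1+1/r)}.$$
Over all cores and splits, $O(Wn^{3/2}\ln n)$ bases are listed. So (3) again allows a union bound.

In Step 6, (E) shows that every $\hat g_X$ is within $O(\theta)\mathrm{OPT}$ of $g_X$ on all independent sets. If $\lambda\le2$, then $\ln\ln n=O(r)$, and so $\ln W=O(r^2\ln r)$. In this case each $\hat f(K)$ averages $\Omega(r^3)$ answers and has bias $O(\mathrm{OPT}/r)$. Lemma 2.3(2) with $\delta=r^{-1/4}$ then gives $|\hat f(K)-f(K)|=o(1)\mathrm{OPT}$ for all cores at once.

Submodularity gives $g_X(B)-g_X(B-a)\le f(B)-f(B-a)$. For every $\lambda$, the score of $B$ in Step 6 is therefore
$$\lesssim\ f(K)+\sum_{a\in B\setminus K}\big(f(B)-f(B-a)\big)\ \le\ f(B).$$

This proves the claim. On the same events, every listed bundle has value $\lesssim A$. It remains to bound $A$ from below.

**Approximation ratio with feasible queries.** Call $o\in O$ *flexible* if $O-o\in\mathcal M_X$ for some block $X$. Let $J$ be the set of flexible elements, let $K=O\setminus J$, and put $s=f(K)$. These do not depend on the noise.

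Every element of $O\setminus R$ is flexible, so $K\subseteq R$. Also $J\ne\varnothing$. Indeed, since $n>m_0$, there is a block element $x$. It is not a loop, so $x\notin\mathrm{cl}(O-o)$ for some $o\in O$.

If $|J|\le2$, then $K$ is a core. For $o\in J$ and a block $X$ with $O-o\in\mathcal M_X$, Step 3 then lists the bundle of $O-o$ and $X$. Thus
$$f(O-o)\le g_X(O-o)\lesssim A.\tag{4}$$
By (1) and Lemma 5.6, we also have, with probability $1-o(1)$,
$$\mathrm{OPT}\lesssim Y_K(J)+s/2.\tag{5}$$

*Case 1: $|J|\ge3$.* Choose distinct $a,b,c\in J$ so that $c$ has the smallest loss $\Delta=f(O)-f(O-c)$ of the three. Submodularity gives $f(\{a,b\})\ge2\Delta$. Consider Step 2 with $G=\{a,b\}$ and a block $X$ such that $O-c\in\mathcal M_X$. By Lemma 3.1, with probability $1-o(1)$,
$$A\gtrsim(1-1/e)(\mathrm{OPT}-\Delta)+2\Delta/e\ge(1-1/e)\,\mathrm{OPT}.$$
The last step uses $e<3$.

*Case 2: $|J|=1$.* Step 4 gives $Y_K(J)\le\lambda A$. So (5) yields
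$$\mathrm{OPT}\lesssim\lambda A+s/2.\tag{6}$$
By (4), $s\lesssim A$. Hence $\mathrm{OPT}\lesssim(\lambda+1/2)A$.

*Case 3: $J=\{o_1,o_2\}$.* Submodularity and (4) give
$$\mathrm{OPT}+s\le f(K+o_1)+f(K+o_2)\lesssim2A.\tag{7}$$
If $\lambda>3/2$, this already shows $\mathrm{OPT}\lesssim(\lambda+1/2)A$. So assume $\lambda\le3/2$. Take a split that separates the two elements, labelled so that $o_i\in N_i$.

Suppose first that $o_1\in Z_1$ or $o_2\in Z_2$. Then Step 5 lists $O$, and (5) gives $\mathrm{OPT}\lesssim(2\lambda-1)A+s/2$. Adding twice this inequality to (7) yields
$$\mathrm{OPT}\lesssim\tfrac43\lambda A\le(\lambda+\tfrac12)A.$$

Suppose instead that $o_1\notin Z_1$ and $o_2\notin Z_2$. Then both $Z_i$ have $\lceil\sqrt n\rceil$ elements, and every $a\in Z_i$ satisfies $Y_K(a)\ge Y_K(o_i)$.

By Lemma 5.6, the expected number of elements $a\notin\mathrm{cl}(K)$ with $Y_K(a)>\lambda f(K+a)$ is at most $n^{1/2-1/(2r)}$. So with probability $1-o(1)$ there are $o(\sqrt n)$ of them. With probability $1-o(1)$, we also have $Y_K(o_i)\gtrsim h_K(o_i)$ for $i=1,2$. On these events,
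$$\frac1{|Z_i|}\sum_{a\in Z_i}f(K+a)\gtrsim\frac{h_K(o_i)}\lambda.\tag{8}$$
Submodularity of $h_K$ and (1) give
$$h_K(o_1)+h_K(o_2)\ge h_K(J)+h_K(\varnothing)\ge\mathrm{OPT}-s+2h_K(\varnothing)\ge\mathrm{OPT}.\tag{9}$$
For $a\in Z_1$ and $b\in Z_2$, two applications of submodularity and one of monotonicity show that
$$f(K+o_1+b)+f(K+a+b)+f(K+a+o_2)\ge\mathrm{OPT}+f(K+a)+f(K+b).$$

Average this over $a$ and $b$. Each term on the left becomes the value of a bundle from Step 5, or an average of such values. By (8) and (9), we get $3A\gtrsim(1+1/\lambda)\mathrm{OPT}$. Therefore
$$\mathrm{OPT}\lesssim\frac{3\lambda}{\lambda+1}A\le(\lambda+\tfrac12)A.$$
The last inequality is equivalent to $(\lambda-1)(\lambda-\frac12)\ge0$.

In all three cases, $A\ge(1-o(1))\min\{1-1/e,\ 1/(\lambda+1/2)\}\,\mathrm{OPT}$. This proves the theorem for feasible queries.

**Approximation ratio with unrestricted queries.** Step 6 can only increase $A$, so the inequalities above remain valid. Case 1 needs no change.

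If $|J|\le2$, Step 6 lists $O$ with the core $K$. Since $g_X(O)\ge\mathrm{OPT}$, inequality (4) gives
$$A\gtrsim\hat f(K)+|J|\,(\mathrm{OPT}-A).$$
For $|J|=2$, this implies $A\gtrsim\frac23\mathrm{OPT}$, and $\frac23>1-1/e$. For $|J|=1$, it implies $A\gtrsim\frac12\mathrm{OPT}$.

If $|J|=1$ and $\lambda\le2$, then $\hat f(K)\gtrsim s$, and so $\mathrm{OPT}+s\lesssim2A$. Adding twice (6) gives
$$3\,\mathrm{OPT}\lesssim(2\lambda+2)A.$$

Thus $A\gtrsim\rho_{\rm all}\mathrm{OPT}$ in every case. Since $\rho_{\rm all}\ge1/2$, the additive errors cost only a factor $1-o(1)$. ∎

## 6 Discussions

Every dependent set queried in Step 6 is an independent set plus one element. So this smallest violation of the constraint already recovers the whole difference between $\rho_{\rm feas}$ and $\rho_{\rm all}$.

Our results have three limitations.

- The noise family is more specific than those in [1, 4, 6]. We use the fact that a power mean is the likelihood-ratio statistic for a change of scale. For other distributions, including bounded ones, we do not claim these formulas.
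- The results are asymptotic in $r$ and give no exact ratio at a fixed rank.
- We measure the ratio achieved with high probability, as in [6]. When $\rho_{\rm feas}\to0$, a rare success could dominate the expected value. In that range we do not determine the best ratio in expectation.

## 7 Conclusions

For generalized gamma noise and growing rank $r=o(n)$, we found the optimal ratio for noisy monotone submodular maximization over matroids in both query models. The ratio $(1-1/e)/2$ of Huang, Wang, Yang and Zhou can be raised to $\rho_{\rm all}$ and no further. Without dependent queries, the optimum is $\rho_{\rm feas}$, which vanishes when $2^r=o(\ln n)$. It would be interesting to find the corresponding formulas for bounded noise, and for knapsack constraints with feasible queries.
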